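# Optimal Model-Free Tuning of Nonlinear Stochastic Systems with Both Drift and Transients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider tuning $p$ controller parameters on a running system, using only noisy loss measurements and no resets. Drift in the measurements calls for fast perturbations, while system transients call for slow ones. This paper determines the cost of the conflict. The system may be nonlinear, stochastic, and time-varying. We assume that it is smooth, that its memory fades according to a known bound with finite mean lag, and that its steady-state losses are steep about a common minimizer. The drift is additive and exogenous, with a known spectral bound that satisfies a regularity condition. We show that the minimax regret over a long horizon $T$ equals, up to constants independent of $p$ and $T$, the value of an extremal problem for causal linear filters. A simultaneous perturbation algorithm with colored Gaussian perturbations attains this value. For $T\gg p^2$, drift alone or memory alone leaves the regret at its static order $p\sqrt T$. With exponentially fading memory, drift of random-walk type raises it to $p\sqrt T\log(T/p^2)$, and arbitrary drift of bounded mean square raises it to $p\sqrt{T\log(T/p^2)}$. Band-limited drift of amplitude $\sqrt T$ changes the exponent of $T$ from $1/2$ to $1/(1+\mu)$, where $\mu<1$ is a harmonic measure.

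**Index Terms**—Direct adaptive control, extremum seeking, fading memory, minimax regret, simultaneous perturbation stochastic approximation.

## I. INTRODUCTION

When the equations of a system are unknown, a controller can still be tuned by perturbing its parameters and watching the measured loss. Spall and Cristion [16] developed this approach for nonlinear stochastic systems, using simultaneous perturbation stochastic approximation (SPSA) [15]. The system stays in closed loop and usually cannot be reset between measurements.

Their paper identifies two difficulties. First, the system may change while the measurements for one gradient approximation are being collected. This is one of their arguments against finite differences, and it motivates their one-measurement algorithm [16, Sec. III-A]. Second, a change of parameters starts a transient that can corrupt the next measurement. For this they suggest waiting longer between changes [16, Sec. III-C]. Each remedy aggravates the other difficulty. We ask how well any tuning method can do when both are present.

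Much is known about parts of this question. For static, strongly convex losses with independent noise, Shamir [14] proved a regret lower bound of order $p\sqrt T$. Granichin [6] showed that randomized perturbations tolerate almost arbitrary exogenous disturbances. Lauand and Meyn [10] analyze correlated perturbations and washout filters for a static loss. For dynamic systems, Krstić and Wang [9] obtain stability of extremum seeking by separating time scales, and He *et al.* [7] give convergence rates for model-free feedback optimization.

The closest results allow both memory and time variation. Cassel and Koren [2] and Sun *et al.* [17] obtain $\sqrt T$ regret, up to logarithmic factors, for linear plants with adversarial costs and bounded disturbances. They do not need our assumption of a common minimizer. Hu and Wager [8] study the related problem of comparing two treatments on a nonstationary, geometrically mixing system, and they recommend discarding data after each switch. We are not aware of a result that determines the optimal regret as a function of the memory and the drift spectrum.

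The answer given here has a simple interpretation. Suppose that a causal linear path is added between the parameters and the loss. Its static gain moves the optimum. If its frequency response is small relative to the drift spectrum, the path cannot be detected at an affordable cost in perturbations. Let $\delta_T$ be the largest static gain that can be hidden in this way. We prove that the minimax regret is of order $T\delta_T^2$. Thus, under our conditions, nonlinearity and time variation create no obstruction beyond these linear paths.

The proof uses several known ideas. The duality between a hardest alternative and a best linear estimator is familiar from Donoho [3]. Matching an input spectrum to its intended use goes back at least to Gevers and Ljung [5]. The lower bound uses a hypercube argument as in [14], and harmonic measure is known to govern the accuracy of analytic continuation (Trefethen [18]).

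The main difficulty is that the best estimator can be very ill-conditioned, since it may have to infer a static gain from frequencies far from zero. It would then greatly amplify a generic linearization error. We avoid this by Gaussian integration by parts, in the spirit of Bussgang [1]. Apart from a small mean-zero term, the system enters the estimate only through its Jacobian, which is causal and obeys the same memory bound as a linear path.

Section II formulates the problem. Section III gives the algorithm and the main theorem. Section IV evaluates the regret for specific drifts, and Section V concludes.

## II. OVERVIEW OF TUNING UNDER DRIFT AND TRANSIENTS

### A. The System and the Prior Information

As in [16], the controller is a function approximator with parameter $\theta_k\in\mathbb R^p$ at time $k$. Put $\theta_k=0$ for $k\le0$, and let $x_k=(\theta_k,\theta_{k-1},\dots)$ be the parameter history. The measured loss is

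$$y_k=F_k(x_k)+d_k+e_k. \tag{1}$$

The unknown deterministic function $F_k$ describes the mean closed-loop response, $d_k$ is the drift, and $e_k$ is the effect of process noise. The steady-state loss is $L_k(\theta)=F_k(\theta,\theta,\dots)$.

Two bounds are known. The *memory profile* is a sequence $\lambda_j\ge0$, $j\ge0$, with $\sum\lambda_j=1$ and $\sum j\lambda_j\le\tau$. The *drift spectrum* is an even, measurable, $2\pi$-periodic function $s$ with values in $[\sigma^2,\infty]$, where $\sigma>0$. It need not be integrable, and by convention $s(0)=\infty$.

We write $|\cdot|$ for the Euclidean norm, and $\|x\|^2=\sum_j\lambda_j|x^j|^2$ for a history $x=(x^0,x^1,\dots)$. For a sequence $\beta$, put $\hat\beta(\omega)=\sum_k\beta_ke^{\mathrm ik\omega}$. Frequencies are taken in $[-\pi,\pi]$, with distances measured on the circle. Fix $K\ge1$, $0<\kappa\le1/4$, and an integer $q\ge1$.

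- **C1)** Each $F_k$ is Fréchet differentiable with respect to $\|\cdot\|$, and its partial gradient in $x^j$ satisfies $|\partial_jF_k|\le\lambda_j$.
- **C2)** The derivative of $F_k$ is $K$-Lipschitz with respect to $\|\cdot\|$.
- **C3)** There is a $\theta^*$ with $|\theta^*|\le1$ such that $L_k\ge0=L_k(\theta^*)$ for all $k$. Further, $(\theta-\theta^*)^\top\nabla L_k(\theta)\ge\kappa|\theta-\theta^*|^2$ whenever $|\theta|\le1$.
- **C4)** The drift is unaffected by the parameters and independent of the tuner's random numbers. Every finitely supported real $\beta$ that is orthogonal to polynomials of degree less than $q$ satisfies
$$E\Big(\sum_k\beta_kd_k\Big)^2\le\frac1{2\pi}\int|\hat\beta|^2s\,d\omega. \tag{2}$$
If $\theta_{t+1},\dots,\theta_{t+n}$ and $\beta\in\mathbb R^n$ are determined by $y_1,\dots,y_t$ and the tuner's random numbers, then $E(\sum_k\beta_ke_{t+k})^2\le\sigma^2E|\beta|^2$.

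The normalization in C3) means that changes in the optimal level of the loss are counted as drift.

A *tuner* chooses $\theta_k$ from $y_1,\dots,y_{k-1}$ and its own random numbers. The minimax regret is

$$R_T=\inf_{\text{tuners}}\ \sup_{\text{systems}}\ E\sum_{k=1}^TF_k(x_k),$$

where the supremum is over systems satisfying C1)–C4). It includes the cost of perturbations and transients, relative to having always used $\theta^*$.

### B. The Largest Hidden Gain

Call a real sequence $h=(h_j)_{j\ge0}$ *admissible* if $|h_j|\le\lambda_j$ for all $j$, and write $H=\hat h$. The admissible sequences form a compact convex subset of $\ell^1$. Define

$$\delta_n=\max\Big\{H(0):\ h\text{ admissible},\ \ H(0)\,|H(\omega)|\le p\sqrt{s(\omega)/n}\ \text{ for all }\omega\Big\}. \tag{3}$$

We also use

$$\Omega(\varepsilon,s)=\max\{H(0):\ h\text{ admissible},\ |H|\le\varepsilon\sqrt s\}.$$

By scaling, $\Omega(t\varepsilon,s)\le t\,\Omega(\varepsilon,s)$ for $t\ge1$. Moreover,

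$$\min\{1,p\sigma/\sqrt n\}\le\delta_n^2\le1,\qquad \sqrt n\,\delta_n^2\text{ is nondecreasing},\qquad \Omega\Big(\frac p{\delta_n\sqrt n},s\Big)=\delta_n. \tag{4}$$

For the first statement, try multiples of $\lambda$ in (3). For the second, multiply a maximizer for $n$ by $(n/n')^{1/4}$, where $n'>n$. In the third, "$\ge$" is immediate. If some $h$ feasible for this $\Omega$ had $H(0)=t\delta_n$ with $t>1$, then $h/\sqrt t$ would contradict the maximality in (3).

## III. SIMULTANEOUS PERTURBATION WITH DESIGNED SIGNALS: IMPLEMENTATION AND OPTIMALITY

### A. Overview of the Approach

Time is divided into blocks, and each block yields one gradient approximation. For a block of length $n$, put

$$\delta=\delta_n,\qquad\varepsilon=\frac p{\delta\sqrt n},\qquad b=\delta^2,\qquad s_b(\omega)=\sup_{|\omega'-\omega|\le b}s(\omega').$$

Choose finitely many frequencies $\omega_l$ and nonzero complex numbers $\nu_l$ so that $\varepsilon N+B$ is within $\delta$ of its infimum, where

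$$N=\sum_l|\nu_l|\sqrt{s_b(\omega_l)},\qquad B=\sum_{j\ge0}\lambda_j\Big|1-\operatorname{Re}\sum_l\nu_le^{\mathrm ij\omega_l}\Big|. \tag{5}$$

Here $N$ measures sensitivity to drift and $B$ measures bias from transients. This convex design problem uses no data. Since $s(0)=\infty$, every $|\omega_l|$ exceeds $b$.

Let $\chi_j=\sin(jb/2)/(jb/2)$, with $\chi_0=1$. Let $Z^l$ be independent, stationary, circular complex Gaussian sequences with $E[Z^l_k\overline{Z^l_{k-j}}]=2e^{\mathrm ij\omega_l}\chi_j$. The spectrum of $Z^l$ is flat on a band of width $b$ centered at $\omega_l$. Define

$$\xi_k=\sum_lc_l\operatorname{Re}Z_k^l,\qquad\eta_k=\sum_l\frac{\operatorname{Re}(\nu_lZ_k^l)}{c_l},\qquad c_l^2=\frac{\delta^2|\nu_l|\sqrt{s_b(\omega_l)}}{pN}. \tag{6}$$

Empty sums are zero. Each block uses $p$ fresh independent copies of this pair, one for each coordinate, so that $\xi_k,\eta_k\in\mathbb R^p$.

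Fix a smooth, nonzero function $\psi\ge0$ with compact support in $(0,1)$. Define a taper by $w_k\propto\psi(k/n)$ and $\sum_{k=1}^nw_k=1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto polynomials of degree less than $q$.

Suppose the block begins after time $t$, with current estimate $\hat\theta$. Apply $\theta_{t+k}=\hat\theta+\xi_k$ for $1\le k\le n$. Then compute, for $i=1,\dots,p$,

$$\beta^i=(I-\Pi)(w_k\eta_{ki})_{k=1}^n,\qquad\hat g_i=\sum_{k=1}^n\beta^i_k\,y_{t+k}. \tag{7}$$

The next estimate is the projection of $\hat\theta-a\hat g$ onto the unit ball, where $a>0$ is a constant gain.

As in ordinary SPSA, all coordinates are perturbed together and share the same measurements. Here, however, the signal $\eta$ that multiplies the measurements is designed separately from the perturbation $\xi$.

We start from $\hat\theta_0=0$. Block $m=0,1,\dots$ has length

$$n_m=\min\big\{T,\lceil(1+a\kappa/8)^m\sqrt T\,\rceil\big\},$$

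and the last block is cut off at time $T$.

### B. The Minimax Regret

One further condition is needed. It involves a constant $D\ge1$.

- **C5)** $\int\omega^{2q}s(\omega)\,d\omega\le DT^q$, and at least one of the following holds.
  - **a)** On $(0,\pi]$, the function $s$ is nonincreasing and $s(\omega/2)\le Ds(\omega)$.
  - **b)** $\lambda_j\le D\rho^j$ for some $\rho\in(0,1)$, and $s\le D\sigma^2$ at some frequency. Every $\omega$ lies in a closed arc of length $1/D$ in whose interior $s\le Ds(\omega)$.

Throughout, $C$ denotes constants that depend only on $K,\kappa,\tau,\sigma,q,D$, on $\rho$ in case b), and on the fixed function $\psi$.

**Theorem 1:** Let C5) hold. There are $C$, $T_0$, and $a$, depending only on these quantities, such that for all $p\ge1$ and $T\ge T_0$,

$$C^{-1}\,T\delta_T^2\le R_T\le C\,T\delta_T^2.$$

The algorithm of Section III-A attains the upper bound. The lower bound does not require C5), and it holds already for time-invariant $F_k$, Gaussian drift, and $e_k=0$.

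*Proof:* Part 1 proves the lower bound. Parts 2 and 3 establish the properties of the signals (6). Parts 4 and 5 bound the error of (7), and Part 6 sums the regret.

*Part 1: The lower bound.* Let $h$ be $\kappa_0$ times a maximizer in (3) for $n=T$, where $\kappa_0\le1/4$ is a small absolute constant. Put $\gamma=H(0)=\kappa_0\delta_T$. Then

$$|H|\le\varepsilon_0\sqrt s,\qquad\varepsilon_0=\frac{\kappa_0^2\,p}{\gamma\sqrt T}.$$

Since $|H|\le1$, this remains true when $s$ is replaced by $\bar s=\min\{s,\sigma^2+\varepsilon_0^{-2}\}$. Let $d$ be centered, stationary, and Gaussian with spectral density $\bar s$, and let $e_k=0$. Then C4) holds.

Let $Q(\theta)=|\theta|^2/8$ for $|\theta|\le2$, and $Q(\theta)=(|\theta|-1)/2$ otherwise. Let $S(\theta)=\theta$ for $|\theta|\le1$, and $S(\theta)=(2-1/|\theta|)\theta/|\theta|$ otherwise. The map $S$ is 1-Lipschitz, and its derivative is Lipschitz with an absolute constant. Also, $|S|\le2$ and $Q\ge|S|^2/8$. For $v\in\{\pm p^{-1/2}\}^p$, define

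$$F^v(x)=\sum_j\big[\lambda_jQ(x^j)-h_j\,v^\top S(x^j)\big]+2\gamma^2.$$

For small $\kappa_0$, C1) and C2) hold. The steady-state loss is at least $|S(\theta)-4\gamma v|^2/8$, with equality on the unit ball. Hence C3) holds with $\theta^*=4\gamma v$.

Put $z_k=S(\theta_k)$. In $\sum_{k\le T}F^v(x_k)$, the parameter $\theta_k$ is missing only from the lags $j>T-k$. Since $\sum_{k\le T}\sum_{j>T-k}\lambda_j\le\tau$, the bounds on $Q$ and $S$ give

$$\sum_{k=1}^TF^v(x_k)\ge X_v-\tau,\qquad X_v=\frac18\sum_{k=1}^T|z_k-4\gamma v|^2. \tag{8}$$

Condition on the tuner's random numbers. Let $P_v$ be the law of the measurements, and let $\Sigma$ be the covariance matrix of $d_1,\dots,d_T$. Suppose $v'$ differs from $v$ only in coordinate $i$. Along any parameter sequence, the two mean responses differ by

$$\Delta_k=\pm\frac2{\sqrt p}\sum_jh_jz_{k-j,i},$$

which is determined before $y_k$ is seen. Whitening by the lower triangular Cholesky factor of $\Sigma$ preserves this property. The chain rule for relative entropy therefore gives $\mathrm{KL}(P_v,P_{v'})=\frac12E_v\Delta^\top\Sigma^{-1}\Delta$.

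Extend $z_{ki}$ by zero outside $1\le k\le T$. For $\beta\in\mathbb R^T$, Parseval's identity and the Cauchy–Schwarz inequality give

$$(\beta^\top\Delta)^2\le(\beta^\top\Sigma\beta)\,\frac{4\varepsilon_0^2}p\sum_kz_{ki}^2.$$

Thus $\mathrm{KL}(P_v,P_{v'})\le(2\varepsilon_0^2/p)\,E_v\sum_kz_{ki}^2$.

Let $\bar X$ be the average of $E_vX_v$ over $v$, and suppose $\bar X<\gamma^2T/2$. Since $\sum_k|z_k|^2\le16X_v+32\gamma^2T$, the average relative entropy over $v$ and $i$ is at most

$$80\,\varepsilon_0^2\gamma^2T/p^2=80\kappa_0^4<1/2.$$

By Pinsker's inequality, the average total variation distance is at most $1/2$. For each $k$, the event $z_{ki}v_i\le0$ therefore has average probability at least $1/4$. On this event, $(z_{ki}-4\gamma v_i)^2\ge16\gamma^2/p$. Summing gives $\bar X\ge\gamma^2T/2$, a contradiction.

By (8), $R_T\ge\kappa_0^2T\delta_T^2/2-\tau$. By (4), the term $\tau$ can be absorbed when $T\ge T_0$.

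*Part 2: Widening the spectrum.* Fix a block length $n\ge\sqrt T$. We claim that

$$\Omega(\varepsilon,s_b)\le C\delta. \tag{9}$$

Let $h$ be admissible with $|H|\le\varepsilon\sqrt{s_b}$. By (4), it suffices to show that either $H(0)\le C\delta$ or $|H|\le C\varepsilon\sqrt s$ everywhere.

In case a), $s_b(\omega)\le Ds(\omega)$ for $|\omega|\ge2b$. We may assume $H(0)>4\tau b$. Since $H$ is $\tau$-Lipschitz, every $|\omega|\le2b$ then satisfies

$$|H(\omega)|\le3|H(2b)|\le3\varepsilon\sqrt{Ds(2b)}\le3\varepsilon\sqrt{Ds(\omega)}.$$

In case b), we may assume $8b\le1/D$, since otherwise $H(0)\le1\le C\delta$. The series $\sum h_jz^j$ is bounded by a constant $C_1$ on the disk $|z|\le\rho^{-1/2}$. Suppose $|H|\le M$ on an arc $I$ of the unit circle of length at least $1/(2D)$. The two-constants theorem [12] gives

$$|H(\omega)|\le M\max\{1,C_1/M\}^{1-u}, \tag{10}$$

where $u$ is the harmonic measure of $I$ at $e^{\mathrm i\omega}$ in the disk slit along $I$. On the unit circle, $u\ge\mu_0$ for some $\mu_0(\rho,D)>0$. By Beurling's estimate [12], $1-u\le C\operatorname{dist}(e^{\mathrm i\omega},I)^{1/2}$.

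First apply (10) to a maximizer for $\Omega(\varepsilon,s)$, using an arc on which $s\le D^2\sigma^2$. This gives $\delta\le C\varepsilon^{\mu_0}$, so that $\delta\log(1/\varepsilon)\le C$.

Now fix $\omega$ with $s(\omega)<\infty$. Take its arc from C5b), and remove a length $2b$ from each end. On the remaining arc, our $H$ is bounded by $M=\varepsilon\sqrt{Ds(\omega)}\ge\varepsilon\sigma$. At $\omega$ we have $1-u\le C\sqrt b=C\delta$. Hence (10) gives

$$|H(\omega)|\le M\max\{1,C_1/(\varepsilon\sigma)\}^{C\delta}\le CM.$$

This proves (9).

*Part 3: Duality.* Consider

$$H(0)-\operatorname{Re}\sum_l\nu_lH(\omega_l)+\varepsilon N$$

as a function of an admissible $h$ and a finitely supported complex measure $\nu$ on $\{s_b<\infty\}$. It is continuous and affine in $h$, which ranges over a compact convex set, and it is convex in $\nu$. By Fan's minimax theorem [4], the maximum over $h$ and the infimum over $\nu$ may be exchanged.

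The infimum over $\nu$ is $H(0)$ if $|H|\le\varepsilon\sqrt{s_b}$, and is $-\infty$ otherwise. The maximum over $h$ is $B+\varepsilon N$. Hence $\inf(B+\varepsilon N)=\Omega(\varepsilon,s_b)$, and (9) gives

$$B\le C\delta,\qquad N\le C\delta^2\sqrt n/p.$$

By (6), the cross-correlation of the two signals is

$$\varphi_j:=E[\eta_{ki}\xi_{k-j,i}]=\chi_j\operatorname{Re}\sum_l\nu_le^{\mathrm ij\omega_l}.$$

Since $|\chi_j|\le1$ and $|1-\chi_j|\le jb$, we obtain

$$\sum_{j\ge0}\lambda_j|1-\varphi_j|\le B+\tau b\le C\delta,\qquad E\xi_{ki}^2\le\delta^2/p. \tag{11}$$

Also,

$$\sigma^2E\eta_{ki}^2\le\sum_l\frac{|\nu_l|^2}{c_l^2}s_b(\omega_l)=\frac{pN^2}{\delta^2}\le\frac{Cn\delta^2}p. \tag{12}$$

Each band has width $b=\delta^2$. Therefore the spectral density of each coordinate of $\eta$ is at most $Cn/p$.

*Part 4: Drift and process noise.* Call a quantity *negligible* if it is $O(n^{-M})$ for every $M$, with constants of the permitted kind. We have $0\le w_k\le C/n$. For fixed $j$ and $M$, repeated summation by parts gives

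$$\Big|\sum_kw_k(k/n)^je^{\mathrm ik\omega}\Big|\le C_{j,M}(n|\omega|)^{-M}. \tag{13}$$

By (4), $nb\ge\min\{n,\sigma\sqrt n\}$. Hence (13) is negligible for $|\omega|\ge b/4$.

Fix a frequency $u$ with $|u|\ge b/2$, and put $f^u=(I-\Pi)(w_ke^{-\mathrm iku})_k$. The Gram matrix of the sequences $(k/n)^j$, $j<q$, is bounded below by a multiple of $nI$. By (13), the part removed by $\Pi$ thus has negligible norm. So $\hat f^u(\omega)$ differs negligibly from $\hat w(\omega-u)$, and the same is true of the $q$th derivatives.

The function $\hat f^u$ vanishes to order $q$ at zero, and its $q$th derivative is negligible on $|\omega|\le b/4$. Using Taylor's theorem on that interval and (13) outside it, we get

$$|\hat f^u(\omega)|^2\le2|\hat w(\omega-u)|^2\,\mathbf 1\{|\omega-u|\le b/2\}+(\text{negligible})\,\omega^{2q}. \tag{14}$$

Now $E|\hat\beta^i(\omega)|^2$ is the integral of $|\hat f^u(\omega)|^2$ against the spectral measure of $\eta_{\cdot i}$. That measure gives mass $|\nu_l|^2/c_l^2$ to the bands centered at $\pm\omega_l$. For $u$ in these bands, the indicator in (14) forces $s(\omega)\le s_b(\omega_l)$.

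We combine (2), (12), and (14) with $\sum w_k^2\le C/n$ and $\int\omega^{2q}s\,d\omega\le Dn^{2q}$. For the process noise we use $E|\beta^i|^2\le\sum_kw_k^2E\eta_{ki}^2$. The result is

$$\sum_{i=1}^pE\Big(\sum_k\beta_k^i(d_{t+k}+e_{t+k})\Big)^2\le C\delta^2. \tag{15}$$

The same calculation shows that $\sum_iE|\Pi(w_k\eta_{ki})_k|^2$ is negligible.

*Part 5: The nonlinear response.* Let $V=E|\hat\theta-\theta^*|^2$, and let $\mathbf F\in\mathbb R^n$ have entries $F_{t+k}(x_{t+k})$. All applied parameters have fourth moments bounded by an absolute constant. Parameters from earlier blocks enter $x_{t+k}$ with total weight $\sum_{j\ge k}\lambda_j$, and these weights sum over $k$ to at most $\tau$. Since $\tau/n\le C\delta^2$, C1) and C3) give

$$\frac1nE|\mathbf F|^2\le V+C\delta^2,\qquad\sum_kw_k\,E\|x_{t+k}-(\hat\theta,\hat\theta,\dots)\|^2\le C\delta^2. \tag{16}$$

By Part 4 and Gaussian fourth moments, omitting $\Pi$ from the products $(\beta^i)^\top\mathbf F$ causes a negligible total mean-square error.

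Write $(\xi_{ki})_k=UG_i$ and $(w_k\eta_{ki})_k=WG_i$, where $U,W$ are deterministic matrices and the $G_i$ are independent standard Gaussian vectors. By Part 3,

$$(WU^\top)_{k,k-j}=w_k\varphi_j,\qquad\|W\|_{\rm op}^2\le\frac C{np}. \tag{17}$$

We use the following Gaussian identity [11, Sec. 1.3]. If $G$ is standard Gaussian and $f$ is a Lipschitz vector field, then $\zeta=G^\top f(G)-\operatorname{div}f(G)$ satisfies

$$E\zeta=0,\qquad E\zeta^2\le E|f|^2+E\|\nabla f\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm.

Apply this to $f=W^\top\mathbf F$ as a function of $G_i$, conditionally on the past and on the other $G_{i'}$. Its Jacobian is $W^\top J_iU$. Here $J_i$ is lower triangular, and its $(k,k-j)$ entry is the $i$th component of $\partial_jF_{t+k}(x_{t+k})$. By (17),

$$\sum_kw_k\eta_kF_{t+k}(x_{t+k})=\sum_kw_k\sum_{j<k}\varphi_j\,\partial_jF_{t+k}(x_{t+k})+\zeta, \tag{18}$$

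where $\zeta\in\mathbb R^p$ has mean zero given the past.

Every entry of $UU^\top$ is at most $\delta^2/p$ in absolute value. Hence C1) gives $\sum_i\|J_iU\|_F^2\le n\delta^2/p$. By (16) and (17),

$$E|\zeta|^2\le\|W\|_{\rm op}^2\big(pE|\mathbf F|^2+n\delta^2/p\big)\le C(V+\delta^2). \tag{19}$$

In (18), replace $\sum_{j<k}\varphi_j\partial_jF_{t+k}$ by $\sum_{j\ge0}\partial_jF_{t+k}$. By C1) and (11), this changes the right side by at most $C\delta+C\tau/n$, on every sample path. By C2), the new inner sum differs from $\nabla L_{t+k}(\hat\theta)$ by at most $K\|x_{t+k}-(\hat\theta,\hat\theta,\dots)\|$. Together with (15) and (16), this yields

$$\hat g=\sum_kw_k\nabla L_{t+k}(\hat\theta)+\zeta+\zeta',\qquad E|\zeta'|^2\le C\delta^2. \tag{20}$$

*Part 6: The regret.* The first term in (20) is a convex combination of gradients. It therefore satisfies the steepness inequality in C3), and its norm is at most $K|\hat\theta-\theta^*|$. Let $V_m=E|\hat\theta_m-\theta^*|^2$. Expanding the square in the update and using (19) and (20), we get

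$$V_{m+1}\le(1-a\kappa+Ca^2)V_m+C(a+a^2)\delta_{n_m}^2.$$

Fix $a$ so small that the first factor is at most $1-a\kappa/2$. For $T\ge T_0$ we have $n_{m+1}\le(1+a\kappa/4)n_m$, and so

$$n_{m+1}V_{m+1}\le(1-a\kappa/4)\,n_mV_m+Cn_m\delta_{n_m}^2.$$

By (4), $n_m\delta_{n_m}^2\le\sqrt{n_m/T}\;T\delta_T^2$ and $n_0\le CT\delta_T^2$. The block lengths grow geometrically. Summing over blocks therefore gives

$$\sum_{k\le T}E|\theta_k-\theta^*|^2\le\sum_mn_m(V_m+\delta_{n_m}^2)\le CT\delta_T^2. \tag{21}$$

Finally, expand $F_k$ about $x^*=(\theta^*,\theta^*,\dots)$. We have $F_k(x^*)=0$ and $\sum_j\partial_jF_k(x^*)=0$. Hence

$$EF_k(x_k)\le\sum_j\lambda_j|E\theta_{k-j}-E\theta_k|+\frac K2E\|x_k-x^*\|^2.$$

The mean $E\theta_k$ is constant within each block, and there are at most $C\log T$ blocks. So the first terms sum to at most $C\tau\log T$. By (21), the second terms sum to at most $CT\delta_T^2+K\tau/2$. In view of (4), this completes the proof. $\square$

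### C. Comments on Regularity Conditions

Conditions C1) and C2) express stability and smoothness of the closed loop. For an example, consider a bounded state recursion that contracts in the state at a rate $\rho<1$ and is driven by independent bounded noise. Suppose that the recursion and the instantaneous loss have uniformly bounded first and second derivatives.

The chain rule then bounds the first derivative at lag $j$ by a multiple of $\rho^j$, and the second derivative at lags $j,j'$ by a multiple of $\rho^{\max(j,j')}$. The matrix $(\rho^{|j-j'|/2})$ is a bounded operator, so C1) and C2) hold with geometric $\lambda$ after the loss is rescaled. The influence of each noise term also decays geometrically, which gives the bound on $e_k$ in C4).

Condition C3) is a quantitative form of the steepness condition in [16]. It does not require convexity, and it does not limit how quickly $F_k$ changes with $k$.

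Condition C4) allows random walks, long-memory drift, and polynomial trends of degree less than $q$ with arbitrary coefficients. Condition C5) excludes very narrow quiet notches in the spectrum. Case b) allows cyclic bands and large jumps in $s$.

## IV. RATES FOR SPECIFIC DRIFTS

In this section all parameters other than $p$, $T$, and the amplitude $A$ below are fixed, and $T/p^2$ is sufficiently large. The symbol $\asymp$ denotes equality up to constant factors. *Geometric memory* means $\lambda_j=(1-\rho)\rho^j$ with $0<\rho<1$.

### A. Integrated and Band-Limited Drift

Let $0<\omega_0<\pi$, and let $\Gamma=\{e^{\mathrm i\omega}:\omega_0\le|\omega|\le\pi\}$. Let $\mu\in(0,1)$ be the harmonic measure of $\Gamma$, seen from the point $1$, in the domain $\{|z|<1/\rho\}\setminus\Gamma$. Equivalently, $\mu$ is the probability that planar Brownian motion started at $1$ meets $\Gamma$ before it meets the circle $|z|=1/\rho$.

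**Theorem 2:**

1. Suppose that $s=\sigma^2$ away from zero. Alternatively, suppose that $\lambda_0=1$ and that C5) holds with case b). Then $R_T\asymp p\sqrt T$.

2. Let $s(\omega)=\sigma^2+|2\sin(\omega/2)|^{-2r}$, where $0<r\le q$. Then
$$R_T\asymp\begin{cases}p\sqrt T\,\log^r(T/p^2)&\text{for geometric memory},\\[2pt] T\,(p^2/T)^{\alpha/(2\alpha+r)}&\text{for }\lambda_j\propto(1+j)^{-1-\alpha},\ \alpha>1.\end{cases}$$

3. Let the memory be geometric. Away from zero, let $s(\omega)=\sigma^2+A^2\,\mathbf 1\{|\omega|<\omega_0\}$, where $1\le A\le T^{q/2}$. As $T/p^2\to\infty$, uniformly in $A$,
$$R_T=\min\Big\{Ap\sqrt T,\ \ T\,(p^2/T)^{\mu/(1+\mu)}\Big\}\,(T/p^2)^{o(1)}.$$

The case $r=1$ covers a random walk plus white noise. In statement 3, the regret first grows in proportion to the drift amplitude. It then saturates, at an exponent fixed by $\rho$ and $\omega_0$.

*Proof:* C5) holds in each case, so it suffices to evaluate $\delta_T$. Put $x=p/\sqrt T$ and $\varepsilon=x/\delta_T$. By (4),

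$$\delta_T=\Omega(x/\delta_T,s),\qquad x\le\varepsilon\le\sqrt{x/\sigma}. \tag{22}$$

*Part 1.* If $s$ is constant away from zero, continuity of $H$ gives $\delta_T^2\le\sigma x$. If $\lambda_0=1$, then $H$ is constant, so $\delta_T^2\le\sqrt D\,\sigma x$. The matching lower bounds are in (4).

*Part 2.* Let $h$ be feasible for $\Omega(\varepsilon,s)$. Let $P$ be the truncation of $H$ at lag $m$, and put $\Lambda_m=\sum_{j>m}\lambda_j$. For $|\omega|\ge1/(2m)$ we have $|P(\omega)|\le C\varepsilon m^r+\Lambda_m$. By Bernstein's inequality $\max|P'|\le m\max|P|$, twice this bound holds at every frequency.

In the other direction, let $h$ be $\gamma$ times the taper of length $m$. Then $|h_j|\le C\gamma/m$, and (13) gives $|H(\omega)|\le C\gamma(m|\omega|)^{-r}$. Since $\lambda$ is nonincreasing, we conclude that for large $m$,

$$C^{-1}\min\{\varepsilon m^r,\,m\lambda_m\}\le\Omega(\varepsilon,s)\le C(\varepsilon m^r+\Lambda_m).$$

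For geometric memory, take $m$ to be a small multiple of $\log(1/\varepsilon)$ on the left and a large multiple on the right. This gives $\Omega\asymp\varepsilon\log^r(1/\varepsilon)$. For polynomial memory, take $m\asymp\varepsilon^{-1/(\alpha+r)}$, which gives $\Omega\asymp\varepsilon^{\alpha/(\alpha+r)}$. Substitution in (22) proves statement 2.

*Part 3.* By (22), it suffices to show that

$$\Omega(\varepsilon,s)=\min\{A\varepsilon,\varepsilon^\mu\}\,\varepsilon^{o(1)}. \tag{23}$$

Continuity gives $\Omega\le CA\varepsilon$. The two-constants theorem on a disk of radius $R\in(1,1/\rho)$ gives $\Omega\le C_R\,\varepsilon^{\mu_R}$, where $\mu_R\to\mu$ as $R\to1/\rho$. This proves the upper bound.

For the lower bound, let $u(z)$ be the harmonic measure of $\Gamma$ at $z$, with $u=1$ on $\Gamma$. We first show that $u\ge u(1)=\mu$ on the unit circle. Let $z\mapsto z'$ be the reflection in a diameter that exchanges $1$ and $e^{\mathrm i\omega}\ne1$. Consider the half-disk containing $1$. Points of $\Gamma$ in this half-disk are reflected into $\Gamma$. Off $\Gamma$, the function $u(z')-u(z)$ is superharmonic there, with zero boundary values. It is therefore nonnegative, as required.

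The function $u$ is the Green potential $\int g(z,z_0)\,d\pi(z_0)$ of a finite measure $\pi$ on $\Gamma$, where $g$ is the Green function of the disk $|z|<1/\rho$ [13, Ch. II]. Choose sets of $m$ points on $\Gamma$ whose empirical measures converge weakly to $\pi/\pi(\Gamma)$. Let $B_m$ be the Blaschke product for this disk with these zeros, normalized so that $B_m(1)>0$. Then $-\log|B_m|$ is the sum of the corresponding Green functions.

Put $t=e^{-m/\pi(\Gamma)}$. The kernel $g$ is lower semicontinuous, and $g(1,\cdot)$ is continuous on $\Gamma$. Hence

$$\max_\Gamma|B_m|\le t^{1-o(1)},\qquad\max_{|z|=1}|B_m|\le t^{\mu-o(1)},\qquad B_m(1)=t^{\mu+o(1)}.$$

By Cauchy's estimate, the $j$th coefficient of $B_m$ is at most $\rho^j$ in absolute value. Since $\Gamma$ is symmetric, taking real parts of the coefficients preserves all these bounds.

Choose $m$ so that $t\asymp\min\{\varepsilon,(A\varepsilon)^{1/\mu}\}$. Multiplying the coefficients by a suitable factor $t^{o(1)}\le1-\rho$ gives a feasible $h$ with $H(0)=t^{\mu+o(1)}$. Since $A\ge1$, we have $\log(1/t)\asymp\log(1/\varepsilon)$. This proves (23). $\square$

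### B. Drift With No Spectral Information

The same method applies when only the size of the drift is known. This case includes every sequence with $|d_k|\le1$ that is fixed in advance.

**Theorem 3:** Let the memory be geometric, and replace (2) in C4) by the condition $Ed_k^2\le1$ for all $k$. Then

$$R_T\asymp p\sqrt{T\log(T/p^2)}.$$

*Proof:* For the lower bound, put $x=p/\sqrt T$, and let $m$ be a small multiple of $\log(1/x)$. Let $h$ be $\gamma$ times the taper of length $m$, where $\gamma^2$ is a small multiple of $x\sqrt m$. Then $h$ is admissible. The spectral density

$$\bar s=\frac12+\frac{|H|^2}{2\sum_jh_j^2}$$

has unit variance. It also satisfies $\gamma|H|\le C\gamma^2m^{-1/2}\sqrt{\bar s}\le x\sqrt{\bar s}$. Part 1 of the proof of Theorem 1 applies to this $h$ and $\bar s$. It gives $R_T\ge C^{-1}T\gamma^2-\tau$, as required.

For the upper bound, consider a block of length $n$. Put $m=\lceil C\log(2+n/p^2)\rceil$ and $\delta^2=\min\{1,p\sqrt{m/n}\}$, with $C$ so large that $\rho^m\le\delta$. If $\delta=1$, take $\xi=\eta=0$. Then (19) and (20) hold trivially.

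Otherwise, let $\varphi_j=f(j/m)$ for $j\in\mathbb Z$. Here $f$ is a fixed smooth, even, compactly supported function with values in $[0,1]$, equal to one on $[-1,1]$. Then $|\hat\varphi|\le Cm$, and $M=(2\pi)^{-1}\int|\hat\varphi|\,d\omega\le C$.

Let the coordinates of $\xi$ be independent stationary Gaussian sequences with spectral density $\delta^2|\hat\varphi|/(pM)$. Obtain $\eta$ by passing $\xi$ through the filter with frequency response $(pM/\delta^2)\operatorname{sign}\hat\varphi$. Both signals are generated before the block begins. Use (7) without $\Pi$.

The cross-correlation is $\varphi$, so (11) holds. The spectral density of $\eta$ is at most $Cpm/\delta^2$, so

$$\|W\|_{\rm op}^2\le\frac{Cpm}{\delta^2n^2}=\frac{C\delta^2}{np}.$$

This implies (17). It also implies (15), because the left side of (15) is at most $2p\|W\|_{\rm op}^2(1+\sigma^2)n$.

Finally, $\delta^2\ge n^{-1/2}$, and $\sqrt n\,\delta^2$ is nondecreasing in $n$. Parts 5 and 6 of the proof of Theorem 1 therefore apply and give the stated bound. $\square$

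## V. SUMMARY AND CONCLUSIONS

This paper has determined, up to constant factors, the cost of model-free tuning when additive drift and transients are both present. Under C1)–C5), that cost is governed by the largest static gain that a causal linear filter can hide in the drift. A simultaneous perturbation algorithm attains it for nonlinear, stochastic, time-varying systems, without resets and without estimating a model. Depending on the drift and the memory, the unavoidable penalty is a power of $\log T$ or a power of $T$, although neither effect changes the order of the regret alone.

Several problems remain. Stability of the closed loop is assumed here, and the Gaussian perturbations do not respect hard parameter constraints. The design requires bounds on the memory and the drift, and we have not determined the cost of learning these bounds on line. It would also be useful to extend (3) to a moving minimizer, which is the setting of the constant-gain algorithm in [16].
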